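# Learning Compositional Models in High Dimensions: The Minimax Rate in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A function $f:[-1,1]^d\to\mathbb R$ is compositional if it is computed by a tree of unknown smooth gates with at most $t$ inputs each, as in
$$f(x)=h_1\big(h_2(x_3,x_8),\,h_3(h_4(x_1,x_5),x_9)\big).$$
For smoothness $\beta$, the minimax squared error from $n$ noisy samples is of order $n^{-2\beta/(2\beta+t)}$, but the estimators known to attain it rely on global nonconvex optimization. We give a randomized algorithm that queries $f$ and attains this rate, up to logarithms, in polynomial time.

The guarantee holds for every function in the class and every product input distribution. It needs no monotonicity, genericity or identifiability assumption. For an arbitrary input distribution we obtain a rate whose exponent is still independent of the dimension. The number of queries is essentially logarithmic in $d$. It is polynomial in the number $k$ of active variables if the order of the leaves is known, and an entirely unknown tree costs an additional factor of at most $2^k$.

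## 1 Introduction

Estimating a $\beta$-smooth function of $d$ variables to accuracy $\varepsilon$ takes about $\varepsilon^{-2-d/\beta}$ noisy samples. In high dimensions one therefore looks for structure that removes $d$ from the exponent, and for algorithms that can exploit it.

Tyagi, Kyrillidis, Gärtner and Krause [1] did this for sparse additive models with interactions,
$$f(x)=\sum_{i\in\mathcal S_1}\phi_i(x_i)+\sum_{(i,j)\in\mathcal S_2}\phi_{ij}(x_i,x_j).\tag{1.1}$$
They use point queries to identify $\mathcal S_1$ and $\mathcal S_2$, and then estimate the components at the bivariate rate or better. Interactions of higher order are treated in [2]. In these models each component can be read off from $f$ on a low-dimensional coordinate subspace.

This stops being true when the output of one component is fed into another. Such *compositional* models have become a standard explanation of why high-dimensional learning is possible [4–9]. Their statistical complexity is understood: about $\varepsilon^{-2-t/\beta}$ samples suffice. The proofs, however, concern global minimizers of nonconvex empirical risks. Which compositional structures can be learned *efficiently* is posed as a central open question in [10]. The obstacle is that the intermediate values are never observed. If a gate is flat or not injective, they are not even determined by $f$.

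We show that, with point queries, all trees can be learned efficiently at the optimal rate.

**Contributions.**

1. For product input distributions, we learn $f$ to $L_2$ error $\varepsilon$ from $\widetilde O(\varepsilon^{-2-t/\beta}+\varepsilon^{-2}\log d)$ noisy queries, for fixed $k$. Both terms are necessary. The running time is a polynomial whose degree depends only on $\beta$ and $t$.
2. For arbitrary input distributions, the same holds with $t+m$ in place of $t$, where $m<t$ is the number of outputs per gate.
3. The active variables and the tree may be unknown. Gates may have several outputs, which allows limited reuse of variables and intermediate values. Small adversarial errors are tolerated.

To our knowledge, this is the first polynomial-time estimator that is minimax optimal, up to logarithms, over all tree compositions. For $\beta=3$ and $t=2$ its error is $\widetilde O(n^{-3/8})$ at every depth. This is the exponent obtained in [1] for a single bivariate component.

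**Notation.** Fix $\beta>0$ and put $q=\lceil\beta\rceil-1$. The ball $H_a^\beta(L)$ consists of the functions on $[-1,1]^a$ whose derivatives of order at most $q$ are bounded by $L$, and whose derivatives of order $q$ are $(\beta-q)$-Hölder with constant $L$ in the maximum norm. We write $x_A$ for the coordinates of $x$ in $A$, and $(x)_A$ for $x$ with all other coordinates set to zero. The norm of $L_2(\mu)$ is $\|\cdot\|_\mu$. Constants $c,C,C_0$ depend only on $\beta$ and $t$. Running times count arithmetic operations.

## 2 Problem statement

We are given integers $k\ge1$ and $1\le m<t$, and reals $\beta>0$ and $L\ge1$. We can draw unlabelled points from a probability measure $\mu$ on $[-1,1]^d$. The goal is to find $\hat f$ with $\|\hat f-f\|_\mu\le\varepsilon$.

**Assumption 1.** We have $|f|\le1$, and $f$ depends only on an unknown set $\mathcal S$ of at most $k$ coordinates. As a function of any one coordinate, with the others fixed, $f$ lies in $H_1^\beta(L)$.

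**Definition 1.** A set $A\subset[d]$ has *width at most $a$* if
$$f(x)=G\big(u(x_A),\,x_{[d]\setminus A}\big)$$
for some map $u$ into $[-1,1]^a$ and some $G$ with $G(\cdot,z)\in H_a^\beta(L)$ for every $z$. No regularity is required of $u$.

A *labelled tree* on a set of coordinates is a rooted tree with these coordinates as leaves, in which every internal node has at least two children. The *block* $A_v$ is the set of leaves below the node $v$. Each non-root node has a label $m_v\in\{1,\dots,m\}$, leaves have label $1$, and the labels of the children of any node sum to at most $t$.

**Assumption 2.** There is a labelled tree on $\mathcal S$ in which every non-root block $A_v$ has width at most $m_v$.

For $\beta\ge1$, these assumptions hold for every tree of $\beta$-smooth gates with at most $t$ inputs and $m$ outputs. The usual case is $m=1$. They also hold for (1.1) followed by an unknown link function, if the interaction graph has bounded pathwidth. Appendix A verifies both claims.

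**Prior knowledge.** We are given a family $\mathcal A$ of sets that contains all the blocks. For any set of at most $k$ coordinates, we assume that its intersections with members of $\mathcal A$ number at most $b$ and can be listed efficiently.

| Knowledge of the tree | $\mathcal A$ | $b$ |
|---|---|---|
| none | all sets | $2^k$ |
| order of the leaves | intervals | at most $k^2+1$ |
| complete | its blocks | at most $2k$ |

**Queries.** For $0<\tau\le1$, a *$\tau$-evaluation* at $x$ returns a number within $\tau$ of $f(x)$. The error may be adversarial. Its *cost* is $\tau^{-2}$, which up to a logarithm is the number of noisy queries needed to simulate it (Section 5).

## 3 The sampling scheme and algorithm

The algorithm never estimates a gate or an intermediate value. For each block it builds a short list of inputs whose signed combinations can stand in for all other inputs.

Let $\varepsilon,p\in(0,1)$, where $p$ is the failure probability. Let $J$ be the least positive integer with $75k\sqrt J\,2^{-J}\le\varepsilon$, and put
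$$\delta=2^{-J},\qquad\tau_j=2^j\delta,\qquad\eta=\frac1{2k},\qquad D=\binom{m+q}{m}.$$
With a large constant $C_0$ and $\omega=C_0k^D\log(2L/\delta)$, put
$$W_a=\omega\,(L/\delta)^{a/\beta},\qquad N=\omega^t(L/\delta)^{t/\beta},\qquad M=(5DN/\delta)^D,$$
$$\ell=\big\lceil\log\big(3(mb+1)kJNM/p\big)\big\rceil.$$

All our tests use levels $j=0,\dots,J-1$. Level $j$ examines about $4^j$ points with tolerance $\tau_j$, so it detects errors that are rare but large. Every level costs about $\delta^{-2}$. Examining $\delta^{-2}$ points with tolerance $\delta$ would cost $\delta^{-4}$ and lose the optimal rate.

### 3.1 Sampling scheme for the active variables

Start with $\hat{\mathcal S}=\emptyset$ and repeat the following round. For each level $j$, draw $4^j\ell$ points $x\sim\mu$ and take $\tau_j$-evaluations at $x$ and $(x)_{\hat{\mathcal S}}$. If the two answers always differ by at most $3\tau_j$, stop.

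Otherwise fix a point $x$ where they differ by more. For $0\le i\le d$, let $F(i)$ be the value of $f$ at $x$ with the coordinates in $\{1,\dots,i\}\setminus\hat{\mathcal S}$ set to zero. Starting from $(0,d]$, bisect every integer interval $(i,i']$ for which $\delta/(4k)$-evaluations of $F(i)$ and $F(i')$ differ by more than $\delta/(2k)$. Discard the other intervals. Add the surviving singletons to $\hat{\mathcal S}$.

From now on we work with $g(x)=f((x)_{\hat{\mathcal S}})$, viewed as a function on $[-1,1]^{\hat{\mathcal S}}$.

### 3.2 Sampling scheme for a given tree

Fix a labelled tree on $\hat{\mathcal S}$, which need not be correct. If $|\hat{\mathcal S}|\le1$, use a root with $|\hat{\mathcal S}|$ leaves. We process the leaves first, and then the internal nodes with children before parents.

A processed node $v$ has a nonempty finite set $R_v\subset[-1,1]^{A_v}$ of *representatives*. It also has real *weights* $w_v(x;r)$, for $r\in R_v$, that depend only on $x_{A_v}$.

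**Leaves.** Let $h=c(\delta/L)^{1/\beta}$ and $\kappa=\lceil C/\eta\rceil$, with $c$ small and $C$ large. The representatives are the grid $(h/\kappa)\mathbb Z\cap[-1,1]$. Given $x_i$, take the nearest grid point and $q$ further points, spaced $h$ apart in the direction of the origin (either direction if the grid point is $0$). The weights are those of Lagrange interpolation at these $q+1$ points.

**Rounding.** The *front* $\mathcal F$ consists of the processed nodes whose parents are unprocessed. Its blocks partition $\hat{\mathcal S}$, and it defines the approximation
$$g_{\mathcal F}(x)=\sum_{(r_c)\in\prod_{c\in\mathcal F}R_c}g\big((r_c)_{c\in\mathcal F}\big)\prod_{c\in\mathcal F}w_c(x;r_c).\tag{3.1}$$
To *round* $x$, choose each $r_c$ independently with probability proportional to $|w_c(x;r_c)|$, or uniformly if these weights all vanish. Let $\pi$ be the law of the rounded point when $x\sim\mu$.

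**Test points.** Let $v$ be the next internal node, other than the root. Its *candidates* are the points of $\mathcal Y_v=\prod_{c\text{ child of }v}R_c$. Write a rounded point as $(y,z)$, where $y\in\mathcal Y_v$ and $z$ collects the coordinates outside $A_v$. For each level $j$ we form test sets $Z_j(y)$.

- If $\mu$ is a product measure, draw $4^j\ell$ points from $\pi$. For every $y$, the set $Z_j(y)$ consists of all their $z$-parts.
- For general $\mu$, draw $4^j\ell|\mathcal Y_v|$ points from $\pi$. The set $Z_j(y)$ consists of the $z$-parts of those points whose first part is $y$.

**Choosing representatives.** Call a coefficient vector $\lambda$ *admissible* if it has at most $D$ nonzero entries and $\|\lambda\|_1\le1+\eta$. Put the first candidate into $R_v$, and consider the others in turn. For a candidate $y$, look for an admissible $\lambda(y)$, supported on the current $R_v$, such that
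$$\Big|\tilde g_j(y,z)-\sum_r\lambda_r(y)\,\tilde g_j(r,z)\Big|\le4\tau_j\qquad\text{for all }j\text{ and all }z\in Z_j(y).\tag{3.2}$$
Here $\tilde g_j$ denotes a $\tau_j$-evaluation of $g$, and evaluations are stored and reused. The search is one linear program for each support of size at most $D$.

If there is no solution, add $y$ to $R_v$. For members $y$ of $R_v$, let $\lambda(y)$ be the indicator vector of $y$. If $|R_v|$ exceeds $W_{m_v}$, *abort at $v$*. Once all candidates are treated, set
$$w_v(x;r)=\sum_{y\in\mathcal Y_v}\lambda_r(y)\prod_{c\text{ child of }v}w_c(x;y_c).\tag{3.3}$$

Both parts of admissibility matter. Sparsity prevents overfitting to the small test sets. The bound $1+\eta$ prevents errors from growing exponentially along the tree.

**Root.** Take a $\delta$-evaluation $\tilde g(y)$ at every candidate of the root, and return
$$\hat f(x)=\sum_y\tilde g(y)\prod_{c\text{ child of the root}}w_c(x;y_c).\tag{3.4}$$

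### 3.3 Searching for the tree

An abort at $v$ proves that $A_v$ does not have width at most $m_v$. We record this and try another tree.

**Algorithm 1.**

1. Compute $\hat{\mathcal S}$ as in Section 3.1.
2. Find a labelled tree on $\hat{\mathcal S}$ whose blocks lie in $\{A\cap\hat{\mathcal S}:A\in\mathcal A\}$ and which uses no marked pair $(A_v,m_v)$. Initially no pair is marked.
3. Run the scheme of Section 3.2 on this tree.
4. If it aborts at $v$, mark $(A_v,m_v)$ and return to Step 2. Otherwise output $\hat f$.

## 4 Theoretical guarantees

The proofs of all results are in Appendix B.

**Theorem 1.** *Let $f$ satisfy Assumptions 1 and 2. Put $t^*=t$ if $\mu$ is a product measure, and $t^*=t+m$ otherwise. With probability at least $1-p$, Algorithm 1 returns $\hat f$ with $\|\hat f-f\|_\mu\le\varepsilon$. The total cost of its evaluations is at most*
$$Q=C\Big(k\log\frac{4kL}{\varepsilon p}\Big)^{C}\,\frac1{\varepsilon^2}\left(b\Big(\frac L\varepsilon\Big)^{t^*/\beta}+\log d\right).$$
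*The running time, and the time to evaluate $\hat f$, are at most $(Qd)^C$.*

**Remark 1.** Assumption 2 is used only to show that some run does not abort. If it is false, the algorithm may run out of trees, but it returns an inaccurate estimate with probability at most $p$.

**Query complexity.** Neither $k$, $d$ nor the depth appears in the exponent of $1/\varepsilon$. For a balanced tree of gates with bounded Hölder norms, $L$ is polynomial in $k$. If the order of the leaves is known, the whole bound is then polynomial in $k$.

**Remark 2.** The $L_2$ norm cannot be replaced by the uniform norm. Let $\psi$ be a smooth bump. The functions $ch^\beta\prod_{i\le k}\psi((x_i-a_i)/h)$ satisfy both assumptions with $t=2$ and $m=1$, and order $h^{-k}$ of them have disjoint supports. For fixed $k$, uniform accuracy $\varepsilon$ therefore needs order $\varepsilon^{-k/\beta}$ queries, even without noise.

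**Recovering the structure of the model.** In general $f$ does not determine its tree. A sum, for example, can be bracketed in any way. Under an identifiability condition in the spirit of those in [1], the tree can be recovered exactly and the factor $2^k$ disappears.

For distinct $i,j,l\in\mathcal S$, write $ij|l$ if some block contains $i$ and $j$ but not $l$. Let $x$ be uniform on the cube, obtain $x'$ by resampling coordinate $l$, and put
$$\Delta_{ijl}=\partial_if(x)\,\partial_jf(x')-\partial_jf(x)\,\partial_if(x').$$

**Proposition 1.** *Let $f$ be computed by a tree of scalar gates with $\beta\ge2$. Suppose that $\mathbb P(|\Delta_{ijl}|>\gamma)\ge\gamma$ whenever $ij|l$ fails, for a known $\gamma\in(0,1)$. Then the tree induced on $\hat{\mathcal S}$ can be found with probability at least $1-p$ at cost $O(k^3L^6\gamma^{-5}\log(2k/p))$. After this step, Theorem 1 applies with $b=2k$.*

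## 5 Impact of noise

Suppose now that a query at $x$ returns $f(x)+\zeta+\xi$.

**Arbitrary bounded noise.** The term $\zeta$ may be chosen adversarially, subject to $|\zeta|\le\delta/(8k)$. This threshold is of order $\varepsilon/\big(k^2\sqrt{\log(2k/\varepsilon)}\big)$. It covers functions that are only uniformly close to the model.

**Stochastic noise.** The terms $\xi$ are independent $\mathcal N(0,\sigma^2)$ variables. If the $i$-th evaluation has tolerance $\tau$, we answer it by averaging $1+\lfloor8\sigma^2\tau^{-2}\log(4i^2/p)\rfloor$ queries. We stop if the cost would exceed $Q$.

**Theorem 2.** *In the setting of Theorem 1 with this noise, Algorithm 1 makes at most*
$$n=Q\big(1+8\sigma^2\log(4Q^2/p)\big)$$
*queries and satisfies $\|\hat f-f\|_\mu\le\varepsilon$ with probability at least $1-2p$. In particular, with all parameters other than $\varepsilon$ fixed,*
$$\|\hat f-f\|_\mu^2=O\big(n^{-2\beta/(2\beta+t^*)}(\log n)^C\big).$$

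The following lower bound is standard; its first term is due to Castro, Willett and Nowak [22]. It shows that the dependence on $\varepsilon$ and $d$ is optimal for product measures, up to factors logarithmic in $1/\varepsilon$ and in $\log d$.

**Proposition 2.** *Let $d\ge k\ge t$, $d\ge3$ and $\varepsilon\le c$, and let $\mu$ be uniform. Consider any adaptive algorithm, efficient or not, that has error at most $\varepsilon$ with probability $9/10$ for every $f$ satisfying Assumptions 1 and 2. Under Gaussian noise, it needs at least $c\sigma^2(\varepsilon^{-2-t/\beta}+\varepsilon^{-2}\log d)$ queries.*

## 6 Related work

**Learning sparse additive models.** The algorithms of [1, 2] recover the interaction sets exactly and allow uniform estimation of the components. They require additivity and lower bounds on the sizes of the components. DeVore, Petrova and Wojtaszczyk [3] treat general functions of $k$ unknown coordinates, for which $k$ necessarily enters the exponent.

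**Learning compositional models.** Approximation rates for trees of gates are due to Mhaskar and Poggio [4]. Statistical rates appear in [5–9]. Several of these works allow general directed graphs and gates of differing smoothness, but none bounds the time needed to compute its estimator. Query algorithms exist for particular parametric families, such as certain polynomial networks [11].

There is reason to expect that queries are essential for our class. It contains scaled products of $k$ univariate sign patterns with $K$ cells each. Estimating these from random samples is a noisy rank-one tensor completion problem, where known polynomial-time methods need about $K^{k/2}$ samples; see [23].

**Tensor networks.** The estimate (3.4) is a sparse tree tensor network. Bachmayr, Nouy and Schneider [12] prove that such networks approximate binary compositions with about $\varepsilon^{-3/\beta}$ coefficients. Ours has about $\varepsilon^{-2/\beta}$ nonzero coefficients and is computed from noisy data. Cross approximation [13, 14] and higher-order PCA [15] also build networks from evaluations on nested point sets. Their error bounds involve stability constants of the chosen points, and do not yield minimax rates under noise.

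**Sources of the techniques.** Comparing partial inputs by their behaviour on test completions goes back to Angluin [16]. The closest predecessor of our scheme is the prefix-cover algorithm of Gopalan, Klivans and Meka [17] for read-once branching programs under product distributions. The volume argument in Lemma 1 is related to barycentric spanners [18]. Testing at geometrically spaced levels is Levin's work-investment strategy [19]. Finding variables by bisection is standard for juntas [20], and sampling in proportion to absolute weights is used in quasiprobability simulation [21].

Our contribution is to use sparse combinations whose $\ell_1$ norm is close to one. They capture smoothness of any order, remain stable along the tree, and can be certified at cost $\widetilde O(\varepsilon^{-2})$ per table entry.

## 7 Concluding remarks

With point queries and a product input distribution, tree compositions have no polynomial gap between their statistical and computational rates. We leave three questions open:

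- Can the factor $2^k$ be removed without an identifiability condition?
- Is the loss from $t$ to $t+m$ necessary for efficient algorithms under general distributions?
- Can one exploit gates that are much smoother than their neighbours? We treat an additive model with unknown link as a case of $t=2$, although its statistical rate is univariate [5].

# Supplementary Material

## A Models that satisfy the assumptions

Let $\beta\ge1$. By the chain rule, composing a function in $H^\beta_a(L)$ with a map between cubes of dimension at most $t$, whose components have Hölder norm at most $L_0$, gives a function of norm at most $C_1L$. Here $C_1$ depends only on $\beta$, $t$ and $L_0$.

**Trees of gates.** Let each gate map at most $t$ inputs in $[-1,1]$ to at most $m$ outputs in $[-1,1]$, with components of norm at most $L_0$. Take $u$ in Definition 1 to be the output of the node $v$. With the coordinates outside $A_v$ fixed, $G$ is the composition of the gates on the path from $v$ to the root. Both assumptions therefore hold with $L=C_1^{\mathrm{depth}}$.

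**Interactions with a link.** Let $f=\Phi(s^{-1}f_0)$, where $f_0$ has the form (1.1) with $s$ terms of Hölder norm at most one, and $\Phi:[-2,2]\to[-1,1]$ is $\beta$-smooth. Suppose that the interaction graph has pathwidth $w$. Then the variables can be ordered so that every prefix contains at most $w$ variables with a neighbour outside it.

For a prefix, let $u$ consist of these variables and of $s^{-1}$ times the sum of the terms inside the prefix. The tree that adds one variable at a time satisfies Assumption 2 with $m=w+1$ and $t=w+2$.

## B Proofs

### B.1 Auxiliary lemmas

Say that $y\in[-1,1]^A$ is *spanned* by a finite set $R\subset[-1,1]^A$ if some admissible $\lambda$ satisfies
$$\sup_z\Big|g(y,z)-\sum_{r\in R}\lambda_r\,g(r,z)\Big|\le\delta.$$

**Lemma 1.** *Suppose that $A$ has width at most $a\le m$ for $g$. A sequence in $[-1,1]^A$ in which no term after the first is spanned by its predecessors has length at most $W_a$.*

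*Proof.* Discard the first term, and write $g(y,z)=G(u(y),z)$. Partition $[-1,1]^a$ into at most $C(L/\delta)^{a/\beta}$ cubes, so small that on each of them the Taylor polynomial of $G(\cdot,z)$ of degree $q$ at the centre has error at most $\delta/6$ for every $z$.

Fix a cube with centre $u_0$. Let $P(u)\in[-1,1]^{D'}$ be the vector of monomials in $u-u_0$ of degree at most $q$, so that $D'\le D$. On this cube,
$$|G(u,z)-\langle P(u),T(z)\rangle|\le\delta/6,\qquad\|T(z)\|_1\le DL,$$
where $T(z)$ is the vector of Taylor coefficients.

Let $y_1,y_2,\dots$ be the terms whose features $u(y_i)$ lie in this cube. Put $P_i=P(u(y_i))$ and $\rho=\delta/(4DL)$, and define
$$\mathcal K_i=\operatorname{conv}\big([-\rho,\rho]^{D'}\cup\{\pm P_1,\dots,\pm P_i\}\big).$$

We claim that $P_{i+1}\notin(1+\eta)\mathcal K_i$. Otherwise $P_{i+1}=\sum_{j\le i}\lambda_jP_j+P'$ with $\|\lambda\|_1\le1+\eta$ and $\|P'\|_\infty\le2\rho$. Minimize $\|\lambda\|_1$ while keeping $\sum_j\lambda_jP_j$ fixed. A basic optimal solution of this linear program has at most $D'$ nonzero entries, so it is admissible. For every $z$ it gives
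$$\Big|g(y_{i+1},z)-\sum_j\lambda_jg(y_j,z)\Big|\le(2+\eta)\frac\delta6+2\rho DL\le\delta.$$
Thus $y_{i+1}$ would be spanned by its predecessors, which proves the claim.

By separation, there is a linear functional $\varphi$ with $|\varphi|\le1$ on $\mathcal K_i$ and $\varphi(P_{i+1})>1+\eta$. Put $\theta=\eta/4$. The set $(1-\theta)P_{i+1}+\theta\mathcal K_i$ lies in $\mathcal K_{i+1}$. It is disjoint from $\mathcal K_i$, because on it $\varphi>(1-\theta)(1+\eta)-\theta>1$. Hence
$$\operatorname{vol}\mathcal K_{i+1}\ge(1+\theta^{D'})\operatorname{vol}\mathcal K_i.$$
All these bodies lie between $[-\rho,\rho]^{D'}$ and $[-1,1]^{D'}$. The cube therefore accounts for at most $2D(8k)^D\log(1/\rho)$ terms. Summing over the cubes proves the lemma for large $C_0$. ∎

**Lemma 2.** *A leaf has at most $W_1$ representatives. For all $x\in[-1,1]$ and $\phi\in H_1^\beta(L)$, its weights satisfy*
$$\sum_r|w(x;r)|\le1+\eta,\qquad\Big|\phi(x)-\sum_rw(x;r)\phi(r)\Big|\le\delta.$$

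*Proof.* The grid has at most $2\kappa/h+1\le W_1$ points. For small $c$ we have $(q+1)h\le1$, so the interpolation points belong to it.

Let $B_0,\dots,B_q$ be the Lagrange polynomials for the points $0,\dots,q$. The weights are $B_i(s)$ for some $|s|\le1/\kappa$. Since $\sum_i|B_i(0)|=1$, their absolute sum is $1+O(1/\kappa)$, which is at most $1+\eta$ by the choice of $\kappa$.

The weights reproduce the Taylor polynomial of $\phi$ at $x$. The error is therefore $O(Lh^\beta)$, which is at most $\delta$ for small $c$. ∎

**Lemma 3.** *If $|X|\le a$ and $\mathbb P(|X|>a\tau_j)\le4^{-j}$ for $0\le j<J$, then $\mathbb EX^2\le5Ja^2\delta^2$.*

*Proof.* Since $\tau_0=\delta$ and $\tau_J=1$,
$$\mathbb EX^2\le a^2\delta^2+\sum_{j<J}a^2\tau_{j+1}^2\,4^{-j}=(1+4J)a^2\delta^2.\qquad∎$$

### B.2 Proof of Theorem 1

**Estimating the active variables.** Suppose that a round does not stop. Then the chosen point satisfies $|F(0)-F(d)|>\tau_j\ge\delta$.

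For an interval $I=(i,i']$, put $\Delta(I)=F(i)-F(i')$ and $n(I)=|I\cap(\mathcal S\setminus\hat{\mathcal S})|$. If $n(I)=0$, then $\Delta(I)=0$ and $I$ is discarded. So at most $k$ intervals survive at each depth, and only elements of $\mathcal S\setminus\hat{\mathcal S}$ are added.

The inequality $|\Delta(I)|>\delta n(I)/k$ holds for $(0,d]$. Since $\Delta$ and $n$ are additive, it passes from any interval to one of its halves. It forces $n(I)\ge1$, and hence $|\Delta(I)|>\delta/k$, so such an interval survives. At least one variable is therefore added.

There are thus at most $k+1$ rounds. Their total cost is
$$O\big(kJ\ell\delta^{-2}+k^4\delta^{-2}\log(2d)\big).\tag{B.1}$$

Fix a round and a level $j$, and suppose that $|f(x)-f((x)_{\hat{\mathcal S}})|>5\tau_j$ on a set of $\mu$-measure greater than $4^{-j}$. The round can stop only if all $4^j\ell$ points miss this set, which has probability at most $e^{-\ell}$. By Lemma 3, except with probability $(k+1)Je^{-\ell}$,
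$$\|f-g\|_\mu\le12\sqrt J\,\delta.\tag{B.2}$$

**Some run does not abort.** Intersect the blocks of the true tree with $\hat{\mathcal S}$ and delete the empty ones. Merge each chain of equal blocks, keeping its smallest label. For $|\hat{\mathcal S}|\ge2$ this gives a labelled tree on $\hat{\mathcal S}$; for $|\hat{\mathcal S}|\le1$ no abort is possible. Setting coordinates to zero preserves the representation in Definition 1. Each non-root block of the new tree therefore has width at most its label for $g$.

Consider any run, and any node $v$ for which $A_v$ has width at most $m_v$. If a candidate is spanned by the current $R_v$, the spanning vector satisfies (3.2), because
$$\delta+(2+\eta)\tau_j\le4\tau_j.$$
So no representative after the first is spanned by its predecessors. By Lemma 1, the run does not abort at $v$.

It follows that no pair of the restricted true tree is ever marked, and Step 2 always finds a tree. Each abort marks a new pair, so there are at most $mb+1$ runs.

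In every run, each processed child satisfies $|R_c|\le W_{m_c}$. The labels of the children sum to at most $t$, so
$$|\mathcal Y_v|\le N\quad\text{for every internal node }v\text{ that is reached.}\tag{B.3}$$

**Bounding the error at one node.** Condition on everything that happens before the test points for $v$ are drawn. Then $\mathcal Y_v$ and $\pi$ are fixed. If $v$ is completed, put
$$E(y,z)=g(y,z)-\sum_r\lambda_r(y)g(r,z).$$
We show that, except with probability $JNMe^{-\ell}$, completion of $v$ implies
$$\|E\|_\pi\le19\sqrt J\,\delta.\tag{B.4}$$

By (3.2), $|E(y,z)|\le4\tau_j+(2+\eta)\tau_j\le7\tau_j$ for $z\in Z_j(y)$. This is trivially true for $y\in R_v$, where $E=0$.

Truncate each coefficient toward zero to a multiple of $\delta/D$, and let $E'$ be the resulting error function. Then
$$|E-E'|\le\delta,\qquad|E'|\le3,\qquad|E'(y,z)|\le8\tau_j\ \text{ for }z\in Z_j(y).\tag{B.5}$$
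A truncated admissible vector is specified by $D$ positions in $\mathcal Y_v$ and $D$ values. There are at most $M$ such vectors, and this collection does not depend on the test points or on the evaluation errors.

*Product measures.* The rounded point $y$ depends only on $x_{A_v}$ and on its own random choices. The point $z$ depends only on the remaining coordinates and choices. So $y$ and $z$ are independent under $\pi$.

Fix $y$, a truncated vector and a level $j$. If the corresponding error exceeds $8\tau_j$ with probability greater than $4^{-j}$ over $z$, then the test set misses this event with probability at most $e^{-\ell}$. Take a union bound over the at most $JNM$ choices. Outside the exceptional event, (B.5) and independence give
$$\pi(|E'|>8\tau_j)\le4^{-j}\qquad\text{for all }j.\tag{B.6}$$

*General measures.* There are at most $M^{|\mathcal Y_v|}$ truncated tables $(\lambda(y))_{y\in\mathcal Y_v}$. A fixed table that violates (B.6) at level $j$ satisfies the last condition of (B.5) with probability at most $e^{-\ell|\mathcal Y_v|}$. Hence (B.6) holds except with probability
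$$J(Me^{-\ell})^{|\mathcal Y_v|}\le JMe^{-\ell}.$$

In both cases, Lemma 3 gives $\|E'\|_\pi\le8\sqrt{5J}\,\delta$, and (B.4) follows.

At most $(mb+1)k$ internal nodes are treated over all runs. By the choice of $\ell$, with probability at least $1-p$, inequality (B.2) holds and (B.4) holds at every completed node. We assume this from now on.

**Adding up the errors.** By Lemma 2, (3.3) and induction, $\sum_r|w_v(x;r)|\le(1+\eta)^{n_v}$, where $n_v$ is the number of nodes in the subtree of $v$. The tree has at most $2k$ nodes. Every front therefore satisfies
$$\prod_{c\in\mathcal F}\sum_r|w_c(x;r)|\le(1+\eta)^{2k}<3.\tag{B.7}$$

Let $\mathcal F_0$ be the front of all leaves. Interpolating one coordinate at a time, and using Lemma 2 and (B.7), gives $\sup|g-g_{\mathcal F_0}|\le3k\delta$.

Suppose that processing $v$ changes the front from $\mathcal F$ to $\mathcal F'$. Substituting (3.3) into (3.1) gives
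$$g_{\mathcal F}(x)-g_{\mathcal F'}(x)=\sum_{(r_c)}E\big((r_c)_{c\in\mathcal F}\big)\prod_{c\in\mathcal F}w_c(x;r_c).$$
By (B.7), the absolute value of the right side is at most three times the expectation of $|E|$ over the rounding of $x$. Jensen's inequality and (B.4) yield
$$\|g_{\mathcal F}-g_{\mathcal F'}\|_\mu\le3\|E\|_\pi\le57\sqrt J\,\delta.$$

For the last front, (3.4) and (B.7) give $\sup|\hat f-g_{\mathcal F}|\le3\delta$. There are at most $k$ internal nodes, so
$$\|\hat f-f\|_\mu\le12\sqrt J\,\delta+3k\delta+57k\sqrt J\,\delta+3\delta\le75k\sqrt J\,\delta\le\varepsilon.$$

**Cost.** For a product measure, all candidates share their test points, and every representative is a candidate. By (B.3), one node costs at most
$$N\sum_{j<J}4^j\ell\,\tau_j^{-2}=NJ\ell\delta^{-2}.$$
For a general measure, each drawn pair $(y,z)$ requires evaluations at $y$ and at the current representatives. This multiplies the bound by at most $W_m+1$. The root costs at most $N\delta^{-2}$.

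Multiply by $(mb+1)k$ and add (B.1). The minimality of $J$ gives $\delta^{-1}\le150k\sqrt J/\varepsilon$ and $J=O(\log(2k/\varepsilon))$. We may assume $b\le2^k$, so $\log b\le k$. The total is at most $Q$.

**Running time.** Step 2 is a dynamic program over blocks of increasing size. Singletons with label $1$ are *available*. A larger pair $(A,a)$ is available if it is unmarked and $A$ splits into at least two available blocks whose labels sum to at most $t$. A tree exists exactly when $\hat{\mathcal S}$ splits in this way. There are at most $mb$ pairs, and a split has at most $t$ parts.

Each candidate requires at most $(W_m+1)^D$ linear programs, each with a bounded number of variables. By (3.3), all weights at a point can be computed in $O(kN)$ operations. This suffices both for rounding and for evaluating $\hat f$. Every one of these quantities is at most $(Qd)^C$. ∎

### B.3 Proof of Proposition 1

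Suppose that $ij|l$ holds, with block $A$. Then $f=G(u(x_A),x_{[d]\setminus A})$ with $u$ scalar and differentiable. At both $x$ and $x'$, the vector $(\partial_if,\partial_jf)$ is a multiple of the same vector $(\partial_iu,\partial_ju)$. Hence $\Delta_{ijl}=0$.

Put $h=\gamma/(12L^2)$. A one-sided difference with step $h$ and tolerance $Lh^2/4$ estimates a partial derivative within $Lh$. It therefore estimates $\Delta_{ijl}$ within $6L^2h=\gamma/2$.

For each triple in $\hat{\mathcal S}$, draw $\lceil\gamma^{-1}\log(k^3/p)\rceil$ pairs $(x,x')$. Declare $ij|l$ if all the estimates have absolute value at most $\gamma/2$. True relations are always declared, and each false one is declared with probability at most $p/k^3$.

In the induced tree, the smallest block containing $i$ and $j$ consists of $i$, $j$ and all $l$ for which $ij|l$ fails. Every block with at least two elements arises in this way, so the relations determine the tree. The stated cost follows from the tolerance $\gamma^2/(576L^3)$. ∎

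### B.4 Proof of Theorem 2

Every tolerance used by Algorithm 1 satisfies $\delta/(4k)\le\tau\le1$. The bounded noise thus contributes at most $\tau/2$ to an average. In the $i$-th evaluation, the Gaussian contribution exceeds $\tau/2$ with conditional probability at most $p/(2i^2)$. These probabilities sum to less than $p$.

Couple the algorithm with a copy in which each invalid answer is replaced by the true value. Theorem 1 applies to the copy, and the two runs agree with probability at least $1-p$.

Each evaluation costs at least one, so there are at most $Q$ evaluations. Summing their repetitions gives the bound on $n$. ∎

### B.5 Proof of Proposition 2

The class contains $H_t^\beta(1)$, by taking a tree with a single gate. Split $[-1,1]^t$ into $K^t$ cubes. For signs $s\in\{\pm1\}^{K^t}$, put $f_s=a\sum_is_i\psi_i$. Here $a=c_1K^{-\beta}$, and $\psi_i$ is a rescaled smooth bump on cube $i$ with $0\le\psi_i\le1$ and $\|\psi_i\|_\mu^2=c_2K^{-t}$. For small $c_1$, all $f_s$ lie in the class. Choose the largest $K$ with $c_2a^2\ge10\varepsilon^2$.

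Let $n_i(s)$ be the expected number of queries in cube $i$ under $f_s$. Flipping $s_i$ changes the law of the transcript by Kullback–Leibler divergence at most $2a^2n_i(s)/\sigma^2$. Suppose that $n\le\sigma^2K^t/(4a^2)$. By the inequalities of Pinsker and Jensen, the total variation distance, averaged over $s$ and $i$, is then at most $1/2$. Any estimate of a uniformly random $s$ consequently gets at least a quarter of the signs wrong in expectation.

On the other hand, if $\|\hat f-f_s\|_\mu\le\varepsilon$, the member of the family nearest to $\hat f$ has at most a tenth of its signs wrong. This happens with probability at least $9/10$, so the expected fraction of wrong signs is at most $1/5$. The contradiction shows that $n\ge c\sigma^2\varepsilon^{-2-t/\beta}$.

For the second term, consider the $d$ functions $4\varepsilon x_i$. They lie in the class and are more than $2\varepsilon$ apart. Each answer carries at most $8\varepsilon^2/\sigma^2$ nats of information about a uniformly random $i$. Fano's inequality gives $n\ge c\sigma^2\varepsilon^{-2}\log d$. ∎
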